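# Regularized Submodular Maximization with a Hidden Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of $f=g-\ell$ under a $k$-cardinality constraint, where $g$ is monotone submodular, $\ell$ is a non-negative modular cost, and only the difference $f$ can be evaluated. Known algorithms need $\ell$ explicitly, and the standard way to recover it evaluates $f$ on the entire ground set. We determine exactly what smaller queries can achieve. If every query has at most $Ck$ elements, where $C\ge1$, then the best polynomial-time guarantee is, up to an arbitrarily small error,
$$\Big(1-\frac1e-\frac1{e(e^C-1)}\Big)\cdot g(OPT)-\ell(OPT).$$
Thus feasible queries give the coefficient $(e-2)/(e-1)\approx0.418$, and queries of size $k(\ln(1/\varepsilon)\pm O(1))$ are necessary and sufficient for $1-1/e-\varepsilon$. We also recover the streaming and distributed approximation guarantees of Kazemi, Minaee, Feldman and Karbasi without access to $\ell$.

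## 1 Introduction

A good summary of a dataset balances what it covers against what it costs. Kazemi et al. [12] model this balance on a ground set $\mathcal N$ of size $n$ by the problem
$$OPT\in\arg\max_{S\subseteq\mathcal N,\ |S|\le k} f(S),\qquad f=g-\ell, \tag{1}$$
where $g$ is non-negative, monotone and submodular, and $\ell$ is non-negative and modular. Since $f$ can be negative, guarantees take the form $f(S)\ge a\cdot g(OPT)-\ell(OPT)$. They obtain $a\approx0.382$ in one pass, and $a$ close to $1-1/e$ in a constant number of MapReduce rounds.

Both of their algorithms weight $g$ and $\ell$ differently, so both must be given the decomposition. However, in their application to mode finding, only $f$ is given. They construct the regularizer as
$$\ell_u=\max\{0,\ f(\mathcal N\setminus\{u\})-f(\mathcal N)\}. \tag{2}$$
This is the smallest $\ell\ge0$ for which $f+\ell$ is monotone. Computing it requires evaluating $f$ on the whole dataset, which neither a streaming algorithm nor a single machine ever holds.

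This raises a question: *how many elements must an algorithm look at together in order to obtain a regularized guarantee from $f$ alone?*

We call an algorithm **blind** if its only access to the objective is a value oracle for $f$. Its **width** is the size of the largest set it queries. The guarantee of a blind algorithm holds for every valid decomposition of $f$, including (2).

**Our Results.** For $C\ge1$, let
$$\rho(C)=1-\frac1{e-e^{1-C}}=1-\frac1e-\frac1{e(e^C-1)}.$$
Sections 3 and 4 show that this is the optimal coefficient at width $Ck$.

**Theorem 1.** *For every fixed $\varepsilon>0$ and $C\ge1$, a randomized polynomial-time blind algorithm of width at most $Ck$ returns a set $S$ of size at most $k$ with*
$$\mathbb E[f(S)]\ge(1-\varepsilon)\max_{|T|\le k}\,[\rho(C)\,g(T)-\ell(T)].$$

**Theorem 2.** *For every $\varepsilon>0$ and $C\ge1$, there is $\delta>0$ such that the following holds for all large $k$. Every randomized blind algorithm of width at most $Ck$ that makes at most $2^{\delta k/2}$ queries has an instance with $n=O(k)$ and $\ell(OPT)=0$ on which*
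$$\mathbb E[f(S)]<(\rho(C)+\varepsilon)\,g(OPT).$$

| Width | $k$ | $2k$ | $3k$ | $5k$ | unrestricted |
|---|---|---|---|---|---|
| Optimal coefficient | 0.418 | 0.575 | 0.613 | 0.630 | 0.632 |

When $\ell$ is known, width $k$ already gives $1-1/e$ [11]. When it is hidden, each increase of $C$ strictly helps. Solving for $C$ gives the following.

**Corollary 3.** *For small $\varepsilon>0$, a polynomial-time blind algorithm of width $Ck$ can guarantee $(1-1/e-\varepsilon)g(OPT)-\ell(OPT)$ if $C>\ln(1+\frac1{e\varepsilon})$, and cannot if $C<\ln(1+\frac1{e\varepsilon})$.*

Sections 5 and 6 treat the two large-scale settings of [12]. In both, $f$ is evaluated only on elements held in local memory.

**Theorem 4.** *Let $\varepsilon,r>0$ and $h(r)=\frac{2r+1-\sqrt{4r^2+1}}2$. A blind one-pass algorithm storing $O(\varepsilon^{-2}(k+\log\varepsilon^{-1})\log 2k)$ elements returns a feasible $S$ with*
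$$\mathbb E[f(S)]\ge\max_{|T|\le k}\,[(h(r)-\varepsilon)g(T)-r\,\ell(T)].$$

**Theorem 5.** *A blind MapReduce algorithm with $O(1/\varepsilon)$ rounds and $\sqrt n\cdot\mathrm{poly}(k,1/\varepsilon,\log n)$ memory per machine returns a feasible $S$ with*
$$\mathbb E[f(S)]\ge(1-\varepsilon)\max_{|T|\le k}\,[(1-1/e-\varepsilon)g(T)-\ell(T)].$$

## 2 Related Work

Sviridenko, Vondrák and Ward [18] introduced guarantees of the form $(1-1/e)g(OPT)-\ell(OPT)$, and used marginals at the full ground set to split off a linear term. Feldman [7] and Harshaw et al. [11] gave faster algorithms, and Bodek and Feldman [4] proved hardness results for the trade-off between the two coefficients. The streaming coefficient $0.382$ was found independently in [12] and by Nikolakaki, Ene and Terzi [15]. All of these algorithms either read $\ell$ or compute it with width $n$.

Algorithms for non-monotone submodular maximization use only $f$, but their guarantees assume $f\ge0$. This includes the streaming algorithm of Alaluf et al. [1] and the recent $4/9$-approximation of Hajiaghayi, Mittal and Monemizadeh [10]. The closest result on query size is due to Feldman et al. [8], who showed that infeasible queries help in two-player communication. Theorems 1 and 2 give an offline separation at every width.

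We borrow several techniques:

- For $C=1$, our expected scores are proportional to the gradient of the Filmus–Ward potential [9].
- Online ascent on such potentials appears in Zhang et al. [19].
- Our hard instance modifies the planted construction of Nemhauser and Wolsey [14].
- Our streaming algorithm combines the threshold of [12] with a sparsely used buffer, as in [1].
- Our distributed algorithm combines sample-and-prune [13] with the growing pool of [3, 12].

The main new ingredient is the certificate in Lemma 8, together with the schedules that make it hold for every $C$.

## 3 Bounded-Width Algorithm

We assume $g(\varnothing)=0$ throughout. This loses nothing, because all our coefficients of $g$ are at most one. We work with real arithmetic and take $\varepsilon$ to be small.

Write $f(u\mid A)=f(A\cup\{u\})-f(A\setminus\{u\})$, so that $f(u\mid A)\ge-\ell_u$. For a vector $v$, write $v(T)=\sum_{u\in T}v_u$. For $z\in[0,1]^{\mathcal N}$, the notation $R\sim z$ means that $R$ contains each $u$ independently with probability $z_u$.

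The multilinear extension $F(z)=\mathbb E_{R\sim z}f(R)$ of a submodular function has non-increasing partial derivatives, is concave in non-negative directions, and obeys
$$F(z\vee\mathbf 1_T)\le F(z)+\sum_{u\in T}(1-z_u)\,\partial_uF(z). \tag{3}$$

**Lemma 6** ([6, Lemma 2.2]). *Let $\varphi$ be submodular, and let a random set $R\subseteq Y$ contain each element of $Y$ with probability $\pi$, not necessarily independently. Then $\mathbb E\varphi(R)\ge(1-\pi)\varphi(\varnothing)+\pi\varphi(Y)$.*

Our algorithm maintains a fractional solution supported on about $Ck$ elements. It scores every element by its marginal value against random subsets of this support.

The difficulty is that an element of large weight may have a large hidden cost and make the optimal elements look worthless. Such an element must usually belong to the output, yet often be absent from the sets used for scoring. We therefore use two paths of fractional sets. One passes through the current solution, and the other lags behind it.

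Define weights on $[0,C]$ by
$$w(t)=\begin{cases}e^t&t\le1,\\ e^{t-C}&t>1,\end{cases}\qquad w_0=\min\{w,1\},\qquad w_1=w-w_0 .$$
Integrals are over $[0,C]$ unless stated otherwise. Direct calculation gives
$$\kappa:=\int w=e-e^{1-C},\qquad \int t\,w(t)\,dt=C,\qquad \rho:=\rho(C)=1-1/\kappa .$$

A **schedule** for $q\in[1/C,1]$ is a pair of functions $a,b:[0,C]\to[0,1]$ with the following properties.

- **(S1)** Both are Lipschitz and non-decreasing, $a\le b$, $a(0)=0$ and $b(1)=q$.
- **(S2)** The *load* $\int(w_0a+w_1b)$ equals $1$.
- **(S3)** For every $\tau\in[0,C]$, we have $a(\tau)\ge\int_0^\tau[\,wq(1-b)-(w-1)b'\,]\,dt$.

For $q=1/C$ we always use $a(t)=b(t)=t/C$. Section 3.1 constructs schedules for larger $q$.

A **configuration** is a vector $x$ with all coordinates in $\{0\}\cup[1/C,1]$. Let $Y$ be its support and let $H=\{u:x_u>1/C\}$. Define vectors $a(t)$ and $b(t)$ by using the schedule for $x_u$ in each coordinate $u\in Y$, and zero elsewhere. In particular, $b(1)=x$.

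To draw the **score vector** $s$ of $x$, first draw $t$ with density $w/\kappa$. Draw $R\sim a(t)$ with probability $w_0(t)/w(t)$, and $R\sim b(t)$ otherwise. Also draw $R'\sim b(t)$. Then set
$$s_u=\begin{cases}f(u\mid R)&u\notin H,\\ f(u\mid R')&u\in H\setminus R',\\ f(u\mid Y)&u\in H\cap R'.\end{cases}$$

Algorithm 1 feeds these scores to an online learner. Let $M=\max_uf(\{u\})$. We assume $M>0$, since otherwise $\varnothing$ meets all our guarantees. Set
$$B=5CkM,\qquad I=\Theta\big(C^2k^5\varepsilon^{-2}\log(n/\varepsilon)\big),\qquad \eta=B^{-1}\sqrt{(\ln n)/I},$$
with a sufficiently large constant in $I$. The input $A$ equals $\mathcal N$ except in Section 6.

> **Algorithm 1: Blind-Ascent$(A)$**
>
> For $i=1,\dots,I$:
>
> 1. Let $q^i$ maximize $\eta\sum_{j<i}\langle\sigma^j,q\rangle-\sum_uq_u\ln q_u$ over all $q\in[0,1]^{\mathcal N}$ supported on $A$ with $\|q\|_1\le k$.
> 2. Form a configuration $x$. If $q^i_u>1/C$, let $x_u=q^i_u$. Otherwise, independently, let $x_u=1/C$ with probability $Cq^i_u$ and $x_u=0$ with the remaining probability.
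> 3. If $\|x\|_1>(1+\varepsilon)k$ (an *overflow*), set $\sigma^i=0$ and $S_i=\varnothing$, and skip steps 4 and 5.
> 4. Draw the score vector $s$. Set $\sigma^i_u=-B$ if $f(u\mid Y)<-2kM$, and $\sigma^i_u=s_u$ otherwise.
> 5. Round $x/(1+\varepsilon)$ to a feasible set $S_i$. If $f(S_i)<0$, replace $S_i$ by $\varnothing$.
>
> Return the best set $S$ among $S_1,\dots,S_I$ and the best singleton.

Step 5 uses randomized pipage rounding [5]. Given $z$ with $\|z\|_1\le k$, it makes no queries and returns a feasible set of expected value at least $F(z)$. It relies only on the convexity of $F$ in the directions $\mathbf 1_u-\mathbf 1_v$, so it applies to every submodular $f$.

The algorithm computes only the coordinates of $\sigma^i$ in $A$, although step 4 defines all of them. Since $|Y|\le C\|x\|_1$, its width is at most $(1+\varepsilon)Ck+1$.

### 3.1 How to Choose the Schedules?

**Lemma 7.** *Every $q\in[1/C,1]$ has an explicitly computable schedule.*

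*Proof.* For fixed $q$, conditions (S1) and (S3) are preserved under convex combinations, and the load is linear. It therefore suffices to find two pairs obeying (S1) and (S3), one with load at least $1$ and one with load at most $1$.

When $a=b$, condition (S3) says that
$$\int_0^\tau w\,[b'-q(1-b)]\,dt\ge0\quad\text{for all }\tau. \tag{4}$$
The pair $a=b=\min\{qt,1\}$ obeys (4), and its load is at least $\int wt/C=1$.

For the second pair, write $\bar q=1-q$. For $t\ge1$, write $\omega(t)=\int_1^tw\in[0,1)$. The load equals
$$\int_0^1a\,dt+\int_0^1(e^t-1)\,b\,dt+\int_1^Ca\,d\omega .$$

*Case 1: $q\le1/2$.* Take $a=b=\min\{qt,\bar q\}$. The integrand of (4) is non-negative until time $\bar q/q\ge1$, and its integral over $[0,1]$ is $q^2$. Afterwards it equals $-wq^2$, which subtracts less than $q^2$ in total. Hence (4) holds. The load is at most $q+\bar q=1$.

*Case 2: $1/2<q\le0.84$.* Let $\beta=0.317$, and take
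$$b(t)=q\min\{t,1\},\qquad a(t)=\begin{cases}\min\{qt,\beta\}&t\le1,\\ \max\{\beta,\ q\bar q(1+\omega(t))\}&t>1.\end{cases}$$
Condition (S1) follows from $q\bar q\le1/4<\beta<1/2<q$.

For $\tau\ge1$, the right side of (S3) is $q\bar q(1+\omega(\tau))\le a(\tau)$. For $\tau\le1$, it is
$$q\tau-q^2\int_0^\tau te^t\,dt=\int_0^{q\tau}(1-ye^{y/q})\,dy\le q\tau .$$
We must also bound this expression by $\beta$. Its maximum over $\tau\ge0$ increases with $q$, so take $q=0.84$. The maximizer satisfies $\tau e^\tau=1/q$, and hence $0.63<\tau<1$. The maximum is
$$q(\tau+1/\tau-1-q)<0.84\,(0.63+1/0.63-1.84)<\beta .$$
This proves (S3). The load is at most
$$2\beta-\frac{\beta^2}{2q}+\frac q2+\frac{(2q\bar q-\beta)_+^2}{2q\bar q}\ \le\ 2\beta-\frac{\beta^2}{2q}+\frac q2+(1-2\beta)(2q\bar q-\beta)_+ .$$
The right side increases on $[1/2,0.84]$, because $(1-2\beta)(4q-2)\le0.366\cdot1.36<1/2$. At $q=0.84$ it is less than $0.995$.

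*Case 3: $q>0.84$.* Take $b(t)=q$ and $a(t)=q\bar q\int_0^tw$. Then $a\le eq\bar q\le q$, and (S3) holds with equality. The load is at most $(e-2)q+(2e-\tfrac52)q\bar q$. This expression decreases on $[0.84,1]$ and is less than $0.999$ at $q=0.84$. ∎

### 3.2 Proof of Theorem 1

Write $V(T)=\rho\,g(T)-\ell(T)$. The next lemma shows that either a configuration is good or its scores point towards $T$.

**Lemma 8.** *For every configuration $x$ and every $T\subseteq\mathcal N$,*
$$F(x)+\mathbb E\langle s,\mathbf 1_T-x\rangle\ge V(T).$$

*Proof.* Let $c_u=f(u\mid Y)$ for all $u\in\mathcal N$, so that $c_u+\ell_u\ge0$. Define the submodular function $p(A)=f(A)-c(A)$, and let $P$ be its multilinear extension. By submodularity,
$$\partial_uP(z)\ge0\qquad\text{for all }u\in\mathcal N\text{ and }z\le\mathbf 1_Y. \tag{5}$$
Let $v=\kappa(\mathbb Es-c)$. Suppressing the argument $t$, we have
$$v_u=\int[w_0\,\partial_uP(a)+w_1\,\partial_uP(b)]\quad(u\notin H),\qquad v_u=\int w(1-b_u)\,\partial_uP(b)\quad(u\in H).$$
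We bound the following quantity from both sides:
$$J=\int[w_0P(a\vee\mathbf 1_T)+w_1P(b\vee\mathbf 1_T)]=\kappa\,\mathbb E\,p(R\cup T).$$

*Lower bound.* By (S2), each element of $Y$ lies in $R$ with probability exactly $1/\kappa$. Lemma 6 gives $J\ge(\kappa-1)p(T)+p(Y\cup T)$. Every marginal of $u$ under $p$ is at least $-(\ell_u+c_u)$, so $p(Y\cup T)\ge p(Y)-\ell(T)-c(T)$. Therefore
$$J\ge\kappa V(T)-\kappa c(T)+p(Y). \tag{6}$$

*Upper bound.* Let $z$ be $a(t)$ or $b(t)$. By (3), (5) and submodularity,
$$P(z\vee\mathbf 1_T)\le P(z\vee\mathbf 1_{T\cap H})+\sum_{u\in T\setminus H}\partial_uP(z).$$
Since $H\subseteq Y$, inequality (5) lets us raise $z$ to $b$ in the first term. Applying (3) again bounds that term by $P(b)+\sum_{u\in T\cap H}(1-b_u)\partial_uP(b)$. Integrating gives
$$J\le\int wP(b)+v(T). \tag{7}$$

*The score of $x$.* We claim that
$$\int wP(b)+\langle v,x\rangle\le\kappa P(x)+p(Y). \tag{8}$$
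Put $m_u(t)=\partial_uP(b(t))$ and $d_u(t)=\partial_uP(a(t))-m_u(t)$. Both are non-negative, and $m_u$ is non-increasing. For $u\notin H$ we have $x_u=a_u'=b_u'$, so
$$\langle v,x\rangle=\sum_{u\notin H}\int w\,m_ub_u'+\sum_{u\notin H}\int w_0\,d_ua_u'+\sum_{u\in H}\int w\,x_u(1-b_u)m_u .$$
As $w_0\le1$ and $a(0)=0$, the middle sum is at most
$$\sum_{u\in\mathcal N}\int d_ua_u'=P(a(C))-\sum_{u\in\mathcal N}\int m_ua_u'\le P(b(0))+\sum_{u\in H}\int m_u(b_u'-a_u').$$
The last step uses $P(a(C))\le P(b(C))=P(b(0))+\sum_u\int m_ub_u'$. It follows that
$$\langle v,x\rangle\le P(b(0))+\int w\,\frac{d}{dt}P(b)+\sum_{u\in H}\int m_u\big[wx_u(1-b_u)-(w-1)b_u'-a_u'\big].$$

By (S3), each bracket has non-positive integral over every interval $[0,\tau]$. Since $m_u$ is non-negative and non-increasing, it is a non-negative mixture of indicators of such intervals. The last sum is therefore non-positive.

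Finally, $w'=w$ on each of $(0,1)$ and $(1,C)$, and $b(1)=x$. Hence
$$\int w\Big(P(b)+\frac d{dt}P(b)\Big)=\kappa P(x)+P(b(C))-P(b(0)).$$
Together with $P(b(C))\le p(Y)$, this proves (8).

Combining (6), (7) and (8) gives $\kappa V(T)\le\kappa P(x)+\kappa c(T)+\langle v,\mathbf 1_T-x\rangle$. Substitute $P(x)=F(x)-\langle c,x\rangle$ and divide by $\kappa$. ∎

We now analyze Algorithm 1. Let $\bar\sigma=\frac1I\sum_i\sigma^i$. Call a feasible set $T\subseteq\mathcal N$ **dominated** if $\bar\sigma(T)\le\bar\sigma(T')$ for some feasible $T'\subseteq A$.

**Lemma 9.** *Suppose $Ck\ge c_0\varepsilon^{-3}$, where $c_0$ is a large absolute constant. With probability at least $1-\varepsilon^2$, Algorithm 1 returns $S$ with $f(S)\ge V(T)/(1+4\varepsilon)$ for every dominated $T$.*

*Proof.* Only feasible sets with $V(T)>0$ matter. For such a set, $V(T)=\rho f(T)-(1-\rho)\ell(T)$ and $f(T)\le kM$. Consequently
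$$V(T)\le kM,\qquad \ell(T)<(\kappa-1)kM<2kM .$$
In particular, no element of $T$ ever receives the penalty $-B$.

Fix an iteration and condition on the past. Let $\tilde\sigma$ be the vector that step 4 would produce if overflows were ignored. Its coordinates lie in $[-B,M]$. For every $x$ without overflow, we claim that
$$\mathbb E\big[(1+\varepsilon)f(S_i)+\langle\tilde\sigma,\mathbf 1_T-x\rangle\ \big|\ x\big]\ge V(T). \tag{9}$$

If no element of $Y$ is penalized, then $\tilde\sigma=s$ on $Y\cup T$. The claim follows from Lemma 8 and $(1+\varepsilon)F(x/(1+\varepsilon))\ge F(x)$. Otherwise,
$$\langle\tilde\sigma,x\rangle\le-B/C+2kM=-3kM,\qquad \tilde\sigma(T)\ge-\ell(T)\ge-2kM,$$
and the claim follows from $f(S_i)\ge0$.

Next we replace $x$ by $q^i$. For $u\in H$ we have $x_u=q_u^i$. For $u\notin H$, the value $\tilde\sigma_u$ depends only on $Y\setminus\{u\}$ and $R\setminus\{u\}$, so it is independent of $x_u$. Thus $\mathbb E\langle\tilde\sigma,x-q^i\rangle=0$.

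A Chernoff bound shows that the overflow probability is $\pi\le e^{-\varepsilon^2Ck/3}$. Also $\mathbb E(\|x\|_1+k)^2\le5k^2$. Define
$$X_i(T)=(1+\varepsilon)f(S_i)+\langle\sigma^i,\mathbf 1_T-q^i\rangle .$$
By (9) and Cauchy–Schwarz,
$$\mathbb E X_i(T)\ge V(T)-\pi kM-Bk\sqrt{5\pi}\ge V(T)-15(Ck)^2Me^{-\varepsilon^2Ck/6}\ge V(T)-\varepsilon M .$$

We have $|X_i(T)|\le3Bk$. Apply Azuma's inequality and a union bound over the at most $(n+1)^k$ feasible sets. With probability at least $1-\varepsilon^2$, every feasible $T$ with $V(T)>0$ obeys
$$\frac1I\sum_iX_i(T)\ge V(T)-2\varepsilon M .$$

Step 1 is follow-the-regularized-leader. On its domain, the regularizer $\sum_uq_u\ln q_u$ is $(1/k)$-strongly convex in the $1$-norm and has range at most $k\ln n$ (for $n\ge3$). For linear rewards bounded by $B$ in the maximum norm, its regret is at most $k\ln n/\eta+\eta kIB^2$ [17, Theorem 2.11]. This is at most $\varepsilon MI$. Hence every dominated $T$ obeys $\frac1I\sum_i\langle\sigma^i,\mathbf 1_T-q^i\rangle\le\varepsilon M$.

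We conclude that $(1+\varepsilon)f(S)+3\varepsilon M\ge V(T)$. The lemma follows because $f(S)\ge M$. ∎

*Proof of Theorem 1.* If $k\le2c_0\varepsilon^{-3}$, use exhaustive search, which has width $k$.

Otherwise run Algorithm 1 with $A=\mathcal N$ and cardinality bound $k'=\lfloor(k-1)/(1+\varepsilon)\rfloor\ge(1-2\varepsilon)k$. Its width is at most $Ck$, and every set of size at most $k'$ is dominated. The function $V$ is submodular, so Lemma 6, applied to a uniformly random subset of its maximizer, gives
$$\max_{|T|\le k'}V(T)\ge\frac{k'}k\max_{|T|\le k}V(T).$$
The output always has non-negative value. Apply Lemma 9 and rescale $\varepsilon$. ∎

## 4 Hardness

The hard instance hides $k$ cost-free elements among costly decoys. On typical queries the two kinds look identical, and their common marginal value reaches zero just beyond the permitted width.

*Proof of Theorem 2.* Fix a small $\delta>0$, and set
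$$W=\lfloor Ck\rfloor,\quad j=\lceil\delta k\rceil,\quad n=\lceil2eCk/\delta\rceil,\quad\theta=1-1/k,\quad\mu(t)=(\theta^t-\theta^{W+j})_+ .$$
Let $T$ be a uniformly random set of size $k$. For a set with $i$ elements in $T$ and $d$ elements outside it, define
$$f(d,i)=\sum_{t=0}^{d-1}\mu(t)+\sum_{t=0}^{i-1}\mu(d+\min\{t,j\})-\sum_{t=1}^d(t-W)_+ .$$

*Submodularity.* The marginal of an element of $T$ is $\mu(d+\min\{i,j\})$. It is non-negative and non-increasing in both $d$ and $i$. It remains to check that the decoy marginal
$$\Delta(d,i)=\mu(d)-\sum_{t=0}^{i-1}\big[\mu(d+\min\{t,j\})-\mu(d+1+\min\{t,j\})\big]-(d+1-W)_+$$
is non-increasing in $d$. For $d\le W-1$,
$$\Delta(d,i)=\theta^d\Big(1-\frac1k\sum_{t=0}^{i-1}\theta^{\min\{t,j\}}\Big)-\theta^{W+j}, \tag{10}$$
which is non-increasing because the parenthesis is non-negative.

For $d\ge W-1$, increasing $d$ by one increases $(d+1-W)_+$ by one. The sum in $\Delta$ always lies in $[0,1]$, and $\mu$ is non-increasing. Hence $\Delta(d+1,i)\le\Delta(d,i)$ here as well.

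*The decomposition.* Let $\ell_u=0$ on $T$ and $\ell_u=n+1$ elsewhere. Then $g=f+\ell$ is monotone and submodular, with $g(\varnothing)=0$.

For $d<W$, equation (10) gives $\Delta(d,i)\le\mu(d+\min\{i,j\})$. Replacing a decoy in a feasible set by an unused element of $T$ therefore never hurts, and neither does adding an element of $T$. Thus $T$ is optimal, and
$$g(T)=f(T)\ge k\mu(j)=k\theta^j(1-\theta^W).$$

*Indistinguishability.* If $|A|\le W$ and $|A\cap T|\le j$, then $f(A)=\sum_{t<|A|}\mu(t)$, which does not depend on $T$. For a fixed $A$ of size at most $W$,
$$\Pr[|A\cap T|\ge j]\le\binom kj(W/n)^j\le2^{-j}.$$

Fix the algorithm's random bits and run it against the function $A\mapsto\sum_{t<|A|}\mu(t)$. With probability $1-o(1)$ over $T$, all its queries and its output contain fewer than $j$ elements of $T$. In that event it behaves identically on $f$, and its output has value at most
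$$\sum_{t<k}\mu(t)=k(1-\theta^k-\theta^{W+j}).$$
As $k\to\infty$, its expected ratio is therefore at most
$$\frac{1-e^{-1}-e^{-C-\delta}}{e^{-\delta}(1-e^{-C})}+o(1).$$
The fraction tends to $\rho(C)$ as $\delta\to0$. Choosing $\delta$ small and averaging over $T$ gives the required instance. ∎

## 5 Streaming Algorithm

In one pass, we estimate the cost of an element by its marginal loss against a buffer $U$. An estimate may be far too low. However, the damage to the optimum caused by all such errors telescopes to at most $g(T)$. We use only a random $\varepsilon$-fraction of the buffer during the pass, and reconsider the rest afterwards.

Let $h=h(r)$ and $\alpha=\frac{2r+1+\sqrt{4r^2+1}}2>1$. The calculations in [12, Section 3.2 and Appendix A] give
$$h\le\tfrac12,\qquad\alpha h=r,\qquad(1-\tfrac1\alpha)(1-h)=h,\qquad(1-\tfrac1\alpha)(\alpha-r)=r. \tag{11}$$
Fix a feasible $T$ with $V_r:=h\,g(T)-r\,\ell(T)>0$. For now, assume that we know $\tau$ with $k\tau\le V_r\le(1+\varepsilon)k\tau$. Appendix A removes this assumption.

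> **Algorithm 2: Blind-Streaming**
>
> 1. Let $U=S_0=\varnothing$.
> 2. For each arriving $u$, as long as $|S_0|<k$, set $\hat\ell_u=(-f(u\mid U))_+$. If $f(u\mid S_0)\ge\tau+(\alpha-1)\hat\ell_u$, add $u$ to $U$, and with probability $\varepsilon$ also add it to $S_0$.
> 3. Let $S=S_0$. For each $u\in U\setminus S_0$, as long as $|S|<k$, recompute $\hat\ell_u=(-f(u\mid U))_+$. If $f(u\mid S)\ge\tau+(\alpha-1)\hat\ell_u$, add $u$ to $S$.
> 4. Return $S$.

For $u\in U$, let $U_u$ be the buffer just before $u$ arrived. Let $d_u\ge0$ be the decrease in $g(T\cup U)-g(U)$ when $u$ enters the buffer. These decreases telescope, so $d(U)\le g(T)$. Each is determined before the coin for $u$ is tossed, and hence
$$\mathbb E\,d(S_0)\le\varepsilon g(T). \tag{12}$$

**Lemma 10.** *Every execution obeys $f(S)\ge k\tau-d(S_0)$.*

*Proof.* We always have $0\le\hat\ell_u\le\ell_u$. Summing the acceptance conditions gives
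$$f(S)\ge\tau|S|+(\alpha-1)\hat\ell(S). \tag{13}$$
This proves the lemma when $|S|=k$, so assume $|S|<k$.

For $u\in S_0\setminus T$, we have $f(u\mid T\cup U_u)=f(u\mid U_u)-d_u\ge-\hat\ell_u-d_u$. Submodularity then gives
$$f(T)\le f(T\cup S_0)+\hat\ell(S_0)+d(S_0).$$
Let $T_1=T\cap U$ and $\pi_u=\tau+(\alpha-1)\ell_u$. We also have
$$\begin{aligned}
f(T\cup S_0)&\le f(T_1\cup S_0)+\pi(T\setminus T_1),\\
f(T_1\cup S_0)&\le f(T_1\cup S)+\hat\ell(S\setminus S_0),\\
f(T_1\cup S)&\le f(S)+\pi(T_1).
\end{aligned}$$
The first line holds because $T\setminus T_1$ was rejected in step 2. The second holds because all sets involved lie in the final buffer. The third holds because $T_1\setminus S$ was rejected in step 3.

Adding the four inequalities yields
$$f(S)+\hat\ell(S)\ge g(T)-\alpha\ell(T)-k\tau-d(S_0).$$
By (13), the left side is at most $\frac\alpha{\alpha-1}f(S)$. Using $k\tau\le V_r$ and (11), we obtain $f(S)\ge V_r-d(S_0)\ge k\tau-d(S_0)$. ∎

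*Proof of Theorem 4.* Abandon the run, with output $\varnothing$, if $|U|$ exceeds $\lceil8(k+\ln\varepsilon^{-1})/\varepsilon\rceil$. The buffer stops growing after $k$ successful coin tosses, so by a Chernoff bound this happens with probability at most $\varepsilon$. Lemma 10 and (12) give
$$\mathbb E f(S)\ge(1-\varepsilon)k\tau-\varepsilon g(T)\ge V_r-2\varepsilon g(T),$$
where we used $V_r\le g(T)/2$. Appendix A multiplies the memory by $O(\varepsilon^{-1}\log2k)$. Rescaling $\varepsilon$ completes the proof. ∎

## 6 Distributed Algorithm

Lemma 9 applies to sets that Algorithm 1 has never seen, provided that their scores are low. It therefore suffices to collect the elements with high scores.

Split the data arbitrarily and evenly among $\lceil\sqrt n\rceil$ machines, and let $C=c_0\varepsilon^{-3}$. Then $\rho(C)\ge1-1/e-\varepsilon$.

The **transcript** of Algorithm 1 is the list of pairs $(Y,R)$ from its iterations without overflow. Let $U$ be the union of these sets $Y$. For $u\notin U$, the score $\bar\sigma_u$ is determined by the transcript, and can be computed by a machine holding the transcript and $u$. Order $\mathcal N\setminus U$ by decreasing score, breaking ties by index.

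> **Algorithm 3: Blind-Distributed**
>
> 1. Send the best singleton to a coordinator, together with a sample $D$ containing each element independently with probability $n^{-1/2}$. Let $A_1=D$.
> 2. For $j=1,\dots,\lceil1/\varepsilon\rceil$:
>    - The coordinator runs Blind-Ascent$(A_j)$. It broadcasts the transcript and the $k$-th element $u^*$ of $D\setminus U$ in the resulting order.
>    - The machines send all elements preceding $u^*$, or all of $\mathcal N\setminus U$ if $u^*$ does not exist. Adding these to $A_j$ gives $A_{j+1}$.
> 3. Return the best solution found.

*Proof of Theorem 5.* We first bound the memory. There are $\exp(O(ICk\log n))$ possible transcripts. For a fixed transcript and $z\ge2k\sqrt n$, the first $z$ elements of its order, if there are that many, contain fewer than $k$ sampled elements with probability at most $e^{-z/(8\sqrt n)}$.

A union bound over all transcripts shows that, with probability $1-\varepsilon$, each phase sends $O(\sqrt n\,ICk\log(n/\varepsilon))$ elements. Also $|D|\le\sqrt n/\varepsilon$ with probability $1-\varepsilon$. If either bound fails, we stop and return $\varnothing$.

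For the value, let $T$ maximize $V$ among feasible sets. The sets $O_j=T\cap(A_{j+1}\setminus A_j)$ are disjoint.

We claim that $T\setminus O_j$ is dominated in phase $j$. Each of its elements outside $A_j$ comes after $u^*$. We can replace these elements by distinct unused elements among the first $k$ elements of $D\setminus U$. This produces a feasible subset of $A_j$ with at least the same score.

By Lemma 9, with probability $1-O(\varepsilon)$ the output has value at least $\max_jV(T\setminus O_j)/(1+4\varepsilon)$. Writing $O=\bigcup_jO_j$, submodularity and the choice of $T$ give
$$\sum_j[V(T)-V(T\setminus O_j)]\le V(T)-V(T\setminus O)\le V(O)\le V(T).$$
Thus $V(T\setminus O_j)\ge(1-\varepsilon)V(T)$ for some $j$. Each phase takes two rounds, and rescaling $\varepsilon$ completes the proof. ∎

## 7 Mode Finding of Strongly Log-Concave Distributions

Following Robinson, Sra and Jegelka [16], Kazemi et al. treat the log-density of a strongly log-concave distribution as a $\gamma$-additively weak submodular function $\psi$. This means that for distinct $u,v\notin S$,
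$$\psi(S)+\psi(S\cup\{u,v\})\le\gamma+\psi(S\cup\{u\})+\psi(S\cup\{v\}).$$
For real-valued $\psi$, they observe that $f(S)=\psi(S)-\gamma\binom{|S|}2$ is submodular [12, Section 5]. Theorem 1 applies directly to this $f$.

**Corollary 11.** *Let $\psi:2^{\mathcal N}\to\mathbb R$ be $\gamma$-additively weak submodular with $\psi(\varnothing)\ge0$, and define $\ell$ by (2). For fixed $\varepsilon>0$ and $C\ge1$, polynomially many evaluations of $\psi$ on sets of size at most $Ck$ yield a feasible $S$ such that, for every feasible $T$,*
$$\mathbb E\Big[\psi(S)-\gamma\tbinom{|S|}2\Big]\ge(1-\varepsilon)\Big[\rho(C)\Big(\psi(T)-\gamma\tbinom{|T|}2\Big)-(1-\rho(C))\,\ell(T)\Big].$$

Theorems 4 and 5 apply to the same $f$. In all three settings, the regularizer (2) appears only in the analysis and is never computed.

## 8 Conclusion

We determined the optimal guarantee for regularized submodular maximization with a hidden regularizer, at every query width $Ck$ with $C\ge1$. The coefficient starts at $(e-2)/(e-1)$ and approaches $1-1/e$ exponentially fast in $C$. We also obtained the streaming and distributed guarantees of [12] from the combined objective alone.

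We do not claim that the coefficient in Theorem 4 or the round count in Theorem 5 is optimal, and we have not optimized running times. The optimal blind one-pass coefficient at bounded width remains open.

## Appendix A: Finding the Threshold for Algorithm 2

We use the threshold grid of [2], with its scale determined by $f$ alone. Let $M$ be the largest singleton value seen so far, and store an element attaining it. While $M>0$, maintain a copy of Algorithm 2 for each power $\tau$ of $1+\varepsilon$ in the interval
$$\Big[\frac M{(1+\varepsilon)k},\ M\Big].$$
There are $O(\varepsilon^{-1}\log2k)$ such copies. A copy with $\tau>M$ would have accepted nothing so far, so starting it when $\tau$ enters the interval does not change its execution. At the end, return the best among the outputs of the copies, the stored singleton and $\varnothing$.

Consider the final value of $M$. If $V_r\le\max\{M,0\}$, the singleton or $\varnothing$ meets the guarantee. Otherwise, $r\ge h$ gives $M<V_r\le h\,f(T)\le kM$. The interval then contains a power $\tau$ with $k\tau\le V_r\le(1+\varepsilon)k\tau$, as required.
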